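# The Square-Root Law for Subgraph Search in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Graph Neural Networks (GNNs) match the folklore $k$-dimensional Weisfeiler-Leman test ($k$-FWL) by storing all $n^k$ node tuples. MAG-GNN replaces enumeration with an agent that keeps a small bag of node-marked graphs and moves the marks. We determine how small this bag can be. For every fixed $k\ge2$, the optimal bag size for matching $k$-FWL is $n^{k/2+o(1)}$. With resampling, $O(n^{k/2}\log n)$ graphs carrying $3k$ marks each suffice. Conversely, on some pairs of graphs separated by $k$-FWL, an agent holding $n^{k/2-\varepsilon}$ graphs has zero advantage, even with $n^{\delta}$ marks per graph and unlimited time. On these pairs, any bag needs exponentially many steps, and without resampling no bag succeeds at all. The proofs also show that $k/2$ is the exact exponent of the number of rounds that Weisfeiler-Leman tests of higher dimension need to simulate $k$-FWL. This improves both the published upper bound and the published lower bound.

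## 1 Introduction

Message-passing neural networks (MPNNs) are no more expressive than the 1-dimensional Weisfeiler-Leman test (1-WL) [2, 3]. Stronger models work with node tuples, either directly or by running an MPNN on one marked copy of the graph per tuple [4]. Their cost is governed by the number of tuples, which is $n^k$ at order $k$.

Kong et al. [1] asked whether this enumeration is necessary. Their MAG-GNN keeps $m$ marked graphs and lets a reinforcement learning agent relocate one mark at a time. They show that a good policy can beat random actions, and that with resampling the model captures the particle method PF-GNN [6]. The general question remained open: *how many marked graphs must a search keep to reach a given level of the WL hierarchy?*

The answer is the square root of the full bag. We first characterize exactly what a bag of size $m$ can distinguish. We then show that $O(n^{k/2}\log n)$ marked graphs match $k$-FWL on all graphs, and that the exponent $k/2$ cannot be lowered by any policy, by more steps, or by up to $n^{o(1)}$ marks per graph.

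Both bounds have consequences for the WL test itself. Grohe, Lichter and Neuen [10] showed that a test of higher dimension simulates $k$-FWL in $O(n^{\lfloor k/2\rfloor+1}\log n)$ rounds. On graphs, the published superlinear lower bounds stop below dimension $2k$ [11]. We prove that the worst case is $n^{k/2+o(1)}$ rounds for every dimension between $9k$ and $n^{o(1)}$.

## 2 Preliminaries

Graphs are simple, have $n$ nodes, and carry node features. Logarithms are to base 2. For a tuple $\boldsymbol u\in V(G)^K$, the marked graph $G(\boldsymbol u)$ adds mark $j$ to the feature of $u_j$. Let $\chi_{\boldsymbol u}(v)$ be the sequence of 1-WL colors of $v$ in $G(\boldsymbol u)$ over all rounds, with color names shared between graphs. Let $o(\boldsymbol u)$ be the multiset of the $\chi_{\boldsymbol u}(v)$. For an MPNN of any depth and width, the embedding of $v$ is a function of $(\chi_{\boldsymbol u}(v),o(\boldsymbol u))$, and every pooled embedding is a function of $o(\boldsymbol u)$.

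**The WL hierarchy.** The $k$-FWL test first colors each $k$-tuple by the features, equalities and adjacencies of its entries. Each round appends to the color $c(\boldsymbol u)$ the multiset
$$\{\!\{(c(\boldsymbol u[1\leftarrow v]),\dots,c(\boldsymbol u[k\leftarrow v])):v\in V\}\!\}.$$
It separates two graphs if their color histograms eventually differ. In the convention of [1], this is the $(k+1)$-WL test.

In a round of the *bijective $q$-pebble game*, Spoiler lifts one of $q$ pebble pairs, Duplicator chooses a bijection $V(G)\to V(H)$, and Spoiler places the pair on a node and its image. Duplicator loses when the pebbles fail to define a partial isomorphism. We write $G\equiv_{q,r}H$ if she can survive $r$ rounds, and use the same notation for initially pebbled tuples. This holds exactly when the two sides agree on counting logic with $q$ variables and quantifier depth $r$. Moreover, $k$-FWL separates $G$ and $H$ exactly when Spoiler wins with $k+1$ pebbles [8, 9].

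**Search agents.** A *$(K,m)$-agent* holds a bag $\boldsymbol u_1,\dots,\boldsymbol u_m\in V^K$, initially independent and uniform. It observes $o(\boldsymbol u_1),\dots,o(\boldsymbol u_m)$ at the start and after every step. By an arbitrary randomized rule depending on its whole history, it takes one of two actions in each step.

- **Move:** choose $i$, $j$ and a color $\chi$ occurring in $o(\boldsymbol u_i)$. Entry $j$ of $\boldsymbol u_i$ is replaced by a uniformly random node $v$ with $\chi_{\boldsymbol u_i}(v)=\chi$.
- **Copy:** overwrite one tuple of the bag with another.

The agent runs for a finite number $t$ of steps. Its *transcript* lists its observations and actions. It *separates* $G$ and $H$ if the transcript has different distributions on the two graphs.

MAG-GNN is an agent that only moves, provided ties in its Q-table are broken uniformly and its state matrix is computed from embeddings. Resampling, as in PF-GNN and in [1, Theorem 3], is a sequence of copies. Policy-Learn [5], which pools node embeddings across $T$ selected subgraphs, is covered by a single tuple of order $T$.

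## 3 Motivation

By moving its marks, one tuple can estimate an average over the tuples reachable from $\boldsymbol u$. A round of $k$-FWL needs nonlinear functions of such averages, for example the product of two averages at the same $\boldsymbol u$. Nodes are anonymous, so a tuple that has left $\boldsymbol u$ may be unable to return. A copy left at $\boldsymbol u$ solves this problem. The bag therefore acts as a stack, and its size limits how deeply products can be nested.

To see where a square root might come from, let $k$ be even and view a function of $k$-tuples as an $n^{k/2}\times n^{k/2}$ matrix. A moving tuple can multiply arbitrarily many known matrices, so each extra copy yields a whole matrix algebra. Chains of such algebras have length $O(n^{k/2})$ [16].

Two difficulties remain. For odd $k$, a tuple has no middle at which to split. For a lower bound, we need about $n^{k/2}$ deductions that cannot be shortcut with extra marks, and all of them must fit in a graph with $n$ nodes.

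## 4 The square-root law

### 4.1 What a bag can see

Fix $G$, $H$ and $K$, and let $\Omega_r=V(G)^r\sqcup V(H)^r$. For $f:\Omega_K\to\mathbb C$, define
$$(P_{j,\chi}f)(\boldsymbol u)=\sum_{v:\ \chi_{\boldsymbol u}(v)=\chi}f(\boldsymbol u[j\leftarrow v]),\qquad \Delta(f)=\sum_{\boldsymbol u\in V(G)^K}f(\boldsymbol u)-\sum_{\boldsymbol u\in V(H)^K}f(\boldsymbol u).$$
Let $\mathcal L_0$ be the space of functions of $o(\boldsymbol u)$. For $m\ge1$, let $\mathcal L_m$ be the smallest linear space that contains the constant $1$ and is closed under all $P_{j,\chi}$ and under multiplication by members of $\mathcal L_{m-1}$. These spaces increase with $m$.

**Theorem 1.** *Some $(K,m)$-agent separates $G$ and $H$ if and only if $\Delta$ is nonzero on $\mathcal L_m$. If an agent of order $K$ with any bag size separates them in $t$ steps, then $\Delta$ is nonzero on $\mathcal L_{1+\lfloor\log(t+1)\rfloor}$. If it does so without copying, then $\Delta$ is nonzero on $\mathcal L_1$.*

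In particular, without resampling, a bag separates no more pairs than a single tuple does (proof in Appendix A.1).

### 4.2 The square root of the bag suffices

**Theorem 2.** *Let $k\ge2$ and $K\ge3k$. For some $m=O(k\,n^{k/2}\log n)$, every pair of $n$-node graphs separated by $k$-FWL is separated by a $(K,m)$-agent. On any finite family of $n$-node graphs, a single $(K,m)$-agent outputs the $k$-FWL class of its input with probability at least $0.99$.*

The main tool is a weighted bound on chains of matrix algebras. It charges each step by the squared norm of the new matrices it adds. For odd $k$, we pair each new tensor with all earlier ones along the middle coordinate. Then $N$ steps add weight about $N^2/n$ against a budget of about $n^{k-1}$, which forces $N$ to be at most about $n^{k/2}$ (proof in Appendix A.2).

### 4.3 No smaller bag suffices

**Theorem 3.** *For every $k\ge2$ and $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for all large $n$, some $n$-node graphs $G,H$ have the following property. They are separated by $k$-FWL, but no $(K,m)$-agent with $K\le n^\delta$ separates them in $t$ steps if any one of these conditions holds:*

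1. *$m\le n^{k/2-\varepsilon}$, with $t$ arbitrary;*
2. *$t\le 2^{n^{k/2-\varepsilon}}$, with $m$ arbitrary;*
3. *the agent never copies, with $m$ and $t$ arbitrary.*

The graphs encode a parity system that runs a clock. Each clock value is hashed to $k$ variables so that small sets of values have no linear dependencies. The transition table is too large to store, so a small system generates it digit by digit. Expanders then prevent extra marks from skipping many ticks at once (proof in Appendix A.3).

**Corollary (square-root law).** *Fix $k\ge2$ and let $3k\le K\le n^{o(1)}$. The least $m$ for which $(K,m)$-agents separate all $n$-node pairs separated by $k$-FWL is $n^{k/2+o(1)}$.*

Condition 2 shows that search can be exponentially slower than enumeration, since $k$-FWL takes polynomial time. The difference is that $k$-FWL can look up an earlier result by the nodes of a tuple, while the tuples of a bag communicate only through pooled summaries.

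### 4.4 Dimension versus rounds

**Theorem 4.** *Fix $k\ge2$.*

1. *If $k$-FWL separates two $n$-node graphs, then so does a sentence of counting logic with $9k$ variables and quantifier depth $O(n^{k/2}\log^2n)$.*
2. *The graphs of Theorem 3 agree on all such sentences with at most $n^\delta$ variables and quantifier depth at most $n^{k/2-\varepsilon}$.*

The proof is in Appendix A.4.

## 5 Related work

**Subgraph selection.** OSAN [4], MAG-GNN [1] and Policy-Learn [5] learn which subgraphs to use, PF-GNN [6] resamples them, and Southern et al. [7] select them by centrality. The analyses in [1, 5] exhibit families on which a few chosen subgraphs suffice and random choices do worse. We determine the cost of matching a WL level on all graphs.

**Rounds of the WL test.** At dimension exactly $k$, the lower bound $\Omega(n^{k/2})$ of [12] was recently raised to the optimal $\Omega(n^{k-1})$ [13]. Like ours, the construction in [13] uses a counter and represents a large parity system by sums of $k$ variables. For larger dimensions, de Rezende et al. [11] show that $(k+c-1)$-FWL can need $\Omega(n^{k/(c+1)})$ rounds on graphs separated by $k$-FWL, for $1\le c\le k-1$. Bounds of the form $n^{\Omega(k)}$ for much larger dimensions are known for $k$-ary relational structures [10], building on [14, 15]. Göös et al. [23] prove robust trade-offs for resolution. The upper bound in [10] uses fewer variables than ours, namely $\lceil3(k+1)/2\rceil$, but has exponent $\lfloor k/2\rfloor+1$.

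**Techniques.** The power of copying in probabilistic tests goes back to Larsen and Skou [17], and the register count in Theorem 1 is Ershov's [18]. Algebra chains and repeated doubling were used for WL in [16, 10]. Our weighted chain bound was suggested by the relative entropy of Pimsner and Popa [20]. Pairing along a coordinate is the usual device for odd arity in XOR refutation [19]. The lower bound uses the gadgets of [8] and expanders in the spirit of hardness condensation [15]. Thorup [21] showed that simple tabulation hashing gives unique-neighbor expanders with six times as many output as input characters. Lemma 3 achieves a ratio of output to input bits arbitrarily close to two, for smaller sets. Lemma 6 is a cleaning argument of the kind used for hypergraph product codes [22].

## 6 Conclusions

Search with resampling can reduce the bag of a $k$-th order model to its square root, and no further. Without resampling, MAG-GNN of any fixed order misses pairs that 3-WL separates, however many tuples and steps it uses.

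**Limitations.** These are worst-case statements about expressivity. Theorem 2 bounds the number of marked graphs, but not the controller's memory or the cost of training. The constant $\delta$ is small and depends on $k$ and $\varepsilon$. We do not determine the optimal bag for $K<3k$. Policies that read node indices, including through index-based tie-breaking, lie outside the model.

## References

[1] L. Kong, J. Feng, H. Liu, D. Tao, Y. Chen, M. Zhang. MAG-GNN: Reinforcement learning boosted graph neural network. NeurIPS 2023.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural. AAAI 2019.

[4] C. Qian et al. Ordered subgraph aggregation networks. NeurIPS 2022.

[5] B. Bevilacqua, M. Eliasof, E. Meirom, B. Ribeiro, H. Maron. Efficient subgraph GNNs by learning effective selection policies. ICLR 2024.

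[6] M. H. Dupty, Y. Dong, W. S. Lee. PF-GNN: Differentiable particle filtering based approximation of universal graph representations. ICLR 2022.

[7] J. Southern et al. Balancing efficiency and expressiveness: Subgraph GNNs with walk-based centrality. arXiv:2501.03113.

[8] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[9] L. Hella. Logical hierarchies in PTIME. Information and Computation, 1996.

[10] M. Grohe, M. Lichter, D. Neuen. The iteration number of the Weisfeiler-Leman algorithm. arXiv:2301.13317.

[11] S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström, S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler-Leman. arXiv:2411.14267.

[12] M. Grohe, M. Lichter, D. Neuen, P. Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. arXiv:2308.11970.

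[13] R. Curticapean, M. Liu, D. Neuen, T. Seppelt. Lower bounds for the Weisfeiler-Leman algorithm via implicit parity systems. arXiv:2612.37711.

[14] C. Berkholz, J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler-Leman refinement steps. arXiv:1608.08704.

[15] A. Razborov. A new kind of tradeoffs in propositional proof complexity. JACM, 2016.

[16] M. Lichter, I. Ponomarenko, P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS 2019.

[17] K. G. Larsen, A. Skou. Bisimulation through probabilistic testing. Information and Computation, 1991.

[18] A. P. Ershov. On programming of arithmetic operations. CACM, 1958.

[19] V. Guruswami, P. K. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. STOC 2022.

[20] M. Pimsner, S. Popa. Entropy and index for subfactors. Ann. Sci. ENS, 1986.

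[21] M. Thorup. Simple tabulation, fast expanders, double tabulation, and high independence. arXiv:1311.3121.

[22] J.-P. Tillich, G. Zémor. Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength. IEEE Trans. Inf. Theory, 2014.

[23] M. Göös, G. Maystre, K. Risse, D. Sokolov. Supercritical tradeoffs for monotone circuits. STOC 2025.

# Appendix

## A Proof of theorems

### A.1 Proof of Theorem 1

**From functions to agents.** We show that each $f\in\mathcal L_m$ has a bounded-length procedure which, given $\boldsymbol u$ in one of $m$ slots, outputs a bounded unbiased estimate of $f(\boldsymbol u)$. We use induction on $m$ and on the construction of $f$. The constant $1$ is trivial.

- For a linear combination, estimate a random summand and rescale.
- For $P_{j,\chi}f$, read the multiplicity $c$ of $\chi$ in $o(\boldsymbol u)$. If $c=0$, output $0$. Otherwise make the move and output $c$ times an estimate of $f$.
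- For $gf$ with $g\in\mathcal L_{m-1}$, read $g(\boldsymbol u)$ from $o(\boldsymbol u)$ if $m=1$. Otherwise copy $\boldsymbol u$ and estimate $g(\boldsymbol u)$ in the other $m-1$ slots. Then estimate $f(\boldsymbol u)$ from the original and multiply. The two estimates are independent given $\boldsymbol u$.

From a uniform start, the means on $G$ and $H$ differ by $n^{-K}\Delta(f)$.

**From agents to functions.** Fix a transcript. Its probability is a policy factor, which depends only on the transcript, times the probability that its actions produce its observations. The actions define a forest of lineages with $m$ roots. A copy branches one lineage and ends the one it overwrites.

At a point of this forest, let $f(\boldsymbol u)$ be the probability that all observations on that lineage and its descendants, from that point on, are as prescribed, given that the current tuple is $\boldsymbol u$. These functions are built from $1$ by three operations:

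- multiplication by an indicator in $\mathcal L_0$;
- application of $P_{j,\chi}/c$, where the multiplicity $c$ is fixed by the transcript;
- the product of two such functions, at a branching.

Give each leaf the value $1$. Give a branching with child values $s',s''$ the value $\max(s',s'')$ if they differ, and $s'+1$ otherwise. By induction, a tree of value $s$ yields a function in $\mathcal L_s$. The probability of the observations is the product, over the roots, of the averages of their functions. Hence if the agent separates $G$ and $H$, then $\Delta(f)\ne0$ for some root function $f$.

A tree of value $s$ has $s$ lineages alive at some moment. Indeed, if two sibling subtrees have $s-1$ live lineages at times $t'\le t''$ respectively, then the second has at least one at time $t'$. Thus $s\le m$. The tree also has between $2^{s-1}$ and $t+1$ leaves, and $s=1$ if there are no copies. ∎

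### A.2 Proof of Theorem 2

We use standard facts about a unital $*$-algebra $\mathcal A$ of complex matrices. Every projection in $\mathcal A$ is an orthogonal sum of minimal projections. For minimal $p,p'$, the space $p\mathcal Ap'$ is either zero or spanned by a partial isometry $w$ with $ww^*=p$ and $w^*w=p'$. In the latter case $p$ and $p'$ are *equivalent*. Let $\nu(p)$ be the largest number of mutually orthogonal projections equivalent to $p$. Every decomposition of $I$ into minimal projections contains exactly $\nu(p)$ of them.

**Lemma 1 (weighted chains).** *Let $\mathcal A_0\subseteq\dots\subseteq\mathcal A_N$ be unital $*$-algebras of $d\times d$ matrices. For each $j\ge1$, let $\mathcal M_j$ be a finite family in $\mathcal A_j$, orthogonal to $\mathcal A_{j-1}$ in the trace inner product, with $\sum_{M\in\mathcal M_j}M^*M\preceq I$ and $\sum_{M\in\mathcal M_j}MM^*\preceq I$. Then*
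$$\sum_j\sum_{M\in\mathcal M_j}\|M\|_F^2\le4d\log d.$$
*In particular, at most $4d\log d$ of the inclusions are strict.*

*Proof.* Choose decompositions $\mathcal D_j$ of $I$ into minimal projections of $\mathcal A_j$, each refining the previous one. Let $q\in\mathcal D_j$ have parent $p\in\mathcal D_{j-1}$. Conjugation by partial isometries of $\mathcal A_{j-1}$ places a copy of $q$ under every member of $\mathcal D_{j-1}$ equivalent to $p$. Hence $\nu_j(q)\ge\nu_{j-1}(p)$.

Call $q$ *calm* if $\operatorname{rank}q>\frac12\operatorname{rank}p$ and $\nu_j(q)<2\nu_{j-1}(p)$. Let $J_j$ be the sum of the other members of $\mathcal D_j$. Follow a vector of a common orthonormal eigenbasis through the decompositions. The rank of its projection halves at most $\log d$ times, and $\nu$ doubles at most $\log d$ times. Therefore
$$\sum_j\operatorname{tr}J_j\le2d\log d.\tag{1}$$

Fix $j$ and $M\in\mathcal M_j$, and write $J=J_j$. Let $q,q'$ be calm, with parents $p,p'$, and suppose $qMq'\ne0$. Then $q$ and $q'$ are equivalent. If $p,p'$ were inequivalent in $\mathcal A_{j-1}$, we would have $\nu_j(q)=\nu_j(q')\ge\nu_{j-1}(p)+\nu_{j-1}(p')$, contradicting calmness. So there is $w\in\mathcal A_{j-1}$ with $ww^*=p$ and $w^*w=p'$.

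The minimal projections $q$ and $wq'w^*$ both lie under $p$ and have more than half its rank, so their ranges intersect. The projection onto the intersection belongs to $\mathcal A_j$, and minimality gives $wq'w^*=q$. Thus $qMq'=\lambda wq'$ for a scalar $\lambda$, and
$$0=\langle w,M\rangle=\lambda\operatorname{rank}q+\langle w(p'-q'),(p-q)M(p'-q')\rangle.$$
Since $\operatorname{rank}(p'-q')<\operatorname{rank}q$, Cauchy-Schwarz gives $\|qMq'\|_F\le\|(p-q)M(p'-q')\|_F$.

Each parent has at most one calm child, so the matrices on the right are disjoint blocks of $JMJ$. Summing gives $\|(I-J)M(I-J)\|_F\le\|JMJ\|_F$, and hence
$$\|M\|_F^2\le\|JM\|_F^2+\|MJ\|_F^2.$$
The sum over $M\in\mathcal M_j$ is at most $2\operatorname{tr}J$. Now apply (1). For the last claim, take one matrix of Frobenius norm $1$ at each strict inclusion. ∎

**Closure rules.** Write $k=2\ell+e$ with $e\in\{0,1\}$, so that $\ell\ge1$ and $K\ge6\ell$. Let $\mathcal L_m^r$ consist of the functions $f$ on $\Omega_r$ for which $\boldsymbol u\mapsto f(u_1,\dots,u_r)$ lies in $\mathcal L_m$. View functions on $\Omega_{2r}$ as matrices indexed by $\Omega_r$, with one diagonal block per graph. The arguments of each summand below lie in the same graph.

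Each $\mathcal L_m$ is closed under complex conjugation, permutation of coordinates, and the summation $\sum_\chi P_{j,\chi}$. This gives two rules.

- **(R1)** A product of functions of level $m$ involving at most $K$ variables, summed over any of these variables, has level $m+1$.
- **(R2)** If $3r\le K$, the unital $*$-algebra generated by $\mathcal L_m^{2r}$ lies in $\mathcal L_{m+1}^{2r}$.

For (R2), the identity matrix has level $0$. If $A$ has level $m$ and $A'$ has level $m+1$, then $\sum_zA(x,z)A'(z,y)$ still has level $m+1$, because $\mathcal L_{m+1}$ is closed under multiplication by $\mathcal L_m$.

Let $m^*$ be the least index with $\mathcal L^k_{m^*}=\mathcal L^k_{m^*+1}$. By (R1), this space is closed under products and under the counting step of $k$-FWL. It contains the indicators of the initial colors. The indicator of a level set of a function is a polynomial in that function, so by induction the space contains the indicators of all $k$-FWL colors. By Theorem 1, it suffices to bound $m^*$.

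**Choosing tensors.** Let $\mathcal A_m$ be the unital $*$-algebra generated by $\mathcal L_m^{2\ell}$. Among the multiples $m$ of $4$ with $m+4\le m^*$, call $m$ *quiet* if $\mathcal A_m=\mathcal A_{m+4}$. By Lemma 1, only $O(kn^\ell\log n)$ of them are not quiet.

List the quiet ones as $m_1<\dots<m_N$. Choose a real unit vector $T_j\in\mathcal L^k_{m_j+3}$ orthogonal to $\mathcal L^k_{m_j+2}$. Write its argument as $(x,y,z)$, with parts of lengths $\ell,\ell,e$.

Fix $i<j$ and put $m=m_j$, so that $T_i$ has level $m-1$. The matrix
$$C(x,x')=\sum_{y,z}T_j(x,y,z)T_i(x',y,z)$$
lies in $\mathcal L^{2\ell}_{m+4}\subseteq\mathcal A_{m+4}=\mathcal A_m\subseteq\mathcal L^{2\ell}_{m+1}$. Therefore $\sum_{x'}C(x,x')T_i(x',y,z)$ has level $m+2$ and is orthogonal to $T_j$. This inner product equals $\|C\|_F^2$, so $C=0$.

Thus the $T_i$, viewed as matrices with rows $x$ and columns $(y,z)$, have mutually orthogonal row spaces. By symmetry, the same holds with rows $y$ and columns $(x,z)$.

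**Pairing.** For $i<j$, define a matrix indexed by $\Omega_{2\ell}$:
$$M_{ji}\big((y,x'),(x,y')\big)=\sum_zT_j(x,y,z)\,T_i(x',y',z).$$
Let $\mathcal B_j$ be the unital $*$-algebra generated by the $M_{j'i}$ with $i<j'\le j$. We check the hypotheses of Lemma 1 for $\mathcal M_j=(M_{ji})_{i<j}$.

The generators of $\mathcal B_{j-1}$ have level $m_j$, so every $O\in\mathcal B_{j-1}$ has level $m_j+1$. Contracting $\overline O$ with $T_i$ over $x',y'$ gives a function of $(x,y,z)$ of level $m_j+2$. It is orthogonal to $T_j$, which says that $\langle O,M_{ji}\rangle=0$.

For a vector $\psi$, put $\phi_y(y',z)=\sum_xT_j(x,y,z)\psi(x,y')$. Cauchy-Schwarz gives $\sum_y\|\phi_y\|^2\le\|\psi\|^2$. The matrices $T_i$ have norm at most $1$ and orthogonal row spaces, so
$$\sum_{i<j}\|M_{ji}\psi\|^2=\sum_y\sum_{i<j}\|T_i\phi_y\|^2\le\|\psi\|^2.$$
Hence $\sum_iM_{ji}^*M_{ji}\preceq I$. Exchanging the roles of $x$ and $y$ gives $\sum_iM_{ji}M_{ji}^*\preceq I$.

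Finally, let $\rho_j(z,z')=\sum_{x,y}T_j(x,y,z)T_j(x,y,z')$. This is a positive semidefinite matrix of trace $1$ and size $|\Omega_e|=2n^e$, and $\|M_{ji}\|_F^2=\operatorname{tr}(\rho_j\rho_i)$. With $d=2n^{2\ell}$, Lemma 1 gives
$$\frac{N^2}{2n^e}\le\Big\|\sum_j\rho_j\Big\|_F^2\le N+2\sum_{i<j}\|M_{ji}\|_F^2\le N+8d\log d.$$
So $N\le2n^e+\sqrt{32\,n^k\log d}$, and $m^*=O(k\,n^{k/2}\log n)$.

**One agent for a finite family.** For each pair separated by $k$-FWL, A.1 gives a bounded estimator with different means on its two members. A tuple can be made uniform again by moving each mark to a color drawn in proportion to its multiplicity. Repeat all the estimators until, with probability $0.99$, each empirical mean has error less than a third of its pair's gap. Output the class of any family member consistent with all the estimates. ∎

### A.3 Proof of Theorem 3

#### From bags to rounds

**Lemma 2.** *Suppose 1-WL stabilizes within $\rho$ rounds on every $K$-marked copy of $G$ and $H$. If $G\equiv_{3K,r}H$ with $r\ge\rho+2+(m+1)K(K\log n+3)$, then $\Delta$ vanishes on $\mathcal L_m$.*

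*Proof.* Say that a function of at most $3K$ nodes has *depth* $r$ if it is constant on $\equiv_{3K,r}$-classes. Pointwise operations preserve depth. Summing over one coordinate adds at most one to it, by Duplicator's bijection.

The histogram at round $\rho+1$ records the neighbor counts between the classes of the stable partition. Together with the color of $v$ at that round, it determines $\chi_{\boldsymbol u}(v)$ and $o(\boldsymbol u)$. These data are definable with $K+2\le3K$ variables in depth $\rho+2$. So the members of $\mathcal L_0$ and the matrix entries of each $P_{j,\chi}$ have depth $\rho+2$.

The space $\mathcal L_m$ is spanned by vectors $A_1\cdots A_L1$, where each factor is some $P_{j,\chi}$ or a diagonal matrix from $\mathcal L_{m-1}$. We may take $L<2n^K$, because the span grows strictly with $L$ until it stabilizes. A matrix product involves $3K$ coordinates and adds $K$ to the depth. Multiplying along a balanced tree and applying the result to $1$ adds at most $K(K\log n+3)$. Induct on $m$, and then sum over the last $K$ coordinates. ∎

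#### Two expanders

Choose an even constant $a\ge4$ so large that $c=k(a-2)/2$ satisfies
$$\frac{c-1}{a+3}>\frac k2-\frac\varepsilon2.\tag{2}$$
Let $B$ be a large power of two, and set
$$\Sigma=\{0,\dots,B-1\},\qquad F=\mathbb F_2^{\,a\log B},\qquad N=B^c,\qquad s=\lfloor B^{1/(2c+2)}\rfloor.$$
Constants below depend only on $k$ and $a$. Sets are added modulo 2. A point is *private* in a subfamily of sets if it lies in exactly one member. An indexed family is *$\gamma$-expanding* if every subfamily with $u\le s$ members has at least $\gamma u$ private points.

**Lemma 3.** *There are tables $T_1,\dots,T_k:[c]\times\Sigma\to F$ such that, with $h_i(z)=\sum_{j\le|z|}T_i(j,z_j)$, the family of sets $\{(i,h_i(z)):i\in[k]\}$, indexed by $z\in\Sigma^{c'}$, is $1/a$-expanding for each $c'\le c$.*

*Proof.* Choose the tables uniformly at random. Call the elements of $[c]\times\Sigma$ *characters*. A *relation* is a set $\{i\}\times R$, where $R$ is a nonempty set of at most $2c$ characters whose $T_i$-values sum to zero.

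We claim that, with positive probability, no set of $u\le cs$ characters supports more than $u/(a-1)$ linearly independent relations. Put $r=\lfloor u/(a-1)\rfloor+1$. Any $r$ independent candidates are all relations with probability $B^{-ar}$. The failure probability for this $u$ is therefore at most
$$(cB)^u\big(k(cs)^{2c}B^{-a}\big)^r\le\big(c^{a-1}k(cs)^{2c}/B\big)^r.$$
The sum over $u\le cs$ tends to zero because $s^{2c+1}=o(B)$. Fix tables satisfying the claim.

Let $S\subseteq\Sigma^c$ have size at most $s$, and view each string as a set of $c$ characters. List the characters used by $S$ as $\alpha_1,\alpha_2,\dots$, so that their numbers of occurrences satisfy $\omega_1\ge\omega_2\ge\cdots$. Call $(i,j)$ a *hit* if some relation $\{i\}\times R$ has $\alpha_j\in R\subseteq\{\alpha_1,\dots,\alpha_j\}$.

Distinct hits give independent relations, so at most $j/(a-1)$ hits have second coordinate at most $j$. Summation by parts gives
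$$\sum_{\text{hits }(i,j)}\omega_j\le\frac1{a-1}\sum_j\omega_j=\frac{c|S|}{a-1}.$$

For each $i$, discard the $r_i$ strings that contain some $\alpha_j$ with $(i,j)$ a hit. Then $h_i$ is injective on the rest, since the symmetric difference of two colliding strings gives a relation whose last character lies in one of them. So $h_i$ takes at least $|S|-2r_i$ values exactly once on $S$. The number of private points is at least
$$\Big(k-\frac{2c}{a-1}\Big)|S|=\frac{k|S|}{a-1}\ge\frac{|S|}a.$$
For shorter strings, pad with zeros, which adds a constant to each $h_i$. ∎

Identify $\Sigma^c$ with $\{0,\dots,N-1\}$, least significant digit first. The *tag* $\lambda(z)$ of a string is $(j,z_j)$ for the first $j$ with $z_j\ne B-1$, and is $*$ if there is no such $j$. The set $\Lambda$ of tags has size at most $cB$. Define
$$X=\Lambda\times[k]\times F,\qquad v_z=\{(\lambda(z),i,h_i(z)):i\in[k]\},$$
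$$Y=[k]\times(F\cup\{\infty\}),\qquad y_\tau=\{(i,h_i(\tau)):i\in[k]\}\ \ (\tau<N),\qquad y_N=[k]\times\{\infty\}.$$
The families $(v_z)_{z\in\Sigma^j}$ and $(y_\tau)_{\tau\le N}$ are $1/a$-expanding.

Let $\mu_{j,b}(\lambda,i,h)=(\lambda',i,h+T_i(j,b))$, where $\lambda'=(j,b)$ if $\lambda=*$ and $b\ne B-1$, and $\lambda'=\lambda$ otherwise. It maps $v_z$ onto $v_{zb}$ whenever $|z|=j-1$.

For $\tau<N-1$, the tag of $\tau$ determines the old and new values of every digit changed by an increment. Hence $h_i(\tau+1)=h_i(\tau)+d_i(\lambda(\tau))$ for suitable functions $d_i$. Put $\pi(\lambda,i,h)=(i,h)$. Put $\pi^+(\lambda,i,h)=(i,h+d_i(\lambda))$ for $\lambda\ne*$, and $\pi^+(*,i,h)=(i,\infty)$. Then $\pi$ maps $v_\tau$ onto $y_\tau$, and $\pi^+$ maps $v_\tau$ onto $y_{\tau+1}$.

**Lemma 4.** *There are 8-element sets $\Gamma(l,p)\subseteq[B]\setminus\{p\}$, for $l\in\Sigma\sqcup\Lambda$ and $p\in[B]$, such that any $u\le s$ of them cover at least $5u$ points. In particular, they are $2$-expanding.*

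*Proof.* Draw the sets at random, one element at a time. A bad subfamily has at least $3u$ repeated draws. The failure probability is at most $\sum_{u\ge1}\big((c+1)B^2\,2^8\,(8s/(B-8))^3\big)^u=o(1)$, since $s\le B^{1/6}$. When $8u$ incidences cover at least $5u$ points, at least $2u$ points are private. ∎

#### The graphs

The system has *table variables* $\langle j,x,p\rangle$ and *clock variables* $\langle y,p\rangle$, for $0\le j\le c$, $x\in X$, $y\in Y$ and $p\in[B]$. We call $j$ the *layer*, and identify a linear form over $\mathbb F_2$ with its set of variables. Writing $\lambda(x)$ for the tag of $x$, define
$$\mathrm{Tab}(z,p)=\sum_{x\in v_z}\langle|z|,x,p\rangle,\qquad \mathrm{Clk}(\tau,p)=\sum_{y\in y_\tau}\langle y,p\rangle,$$
$$\varphi(x,p)=\langle\pi^+x,p\rangle+\sum_{p'\in\Gamma(\lambda(x),p)}\langle\pi x,p'\rangle.$$
The equations set the following forms to zero, for all $p\in[B]$, $x\in X$, $j\in[c]$ and $b\in\Sigma$:

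- **(E0)** $\mathrm{Tab}(\emptyset,p)$ and $\mathrm{Clk}(0,p)$, where $\emptyset$ is the empty string;
- **(E1)** $\langle j,\mu_{j,b}(x),p\rangle+\sum_{p'\in\Gamma(b,p)}\langle j-1,x,p'\rangle$;
- **(E2)** $\langle c,x,p\rangle+\varphi(x,p)$.

Each equation has between $2$ and $k+10$ variables.

For each variable $\xi$, create a *block* of two nodes $(\xi,0),(\xi,1)$, viewed as assignments to $\xi$. For each equation, create a block with one node for every satisfying assignment $\sigma$ of its variables, adjacent to the nodes $(\xi,\sigma(\xi))$. The feature of a node is the name of its block. Its *scope* is the set of variables it assigns.

Let $U_0$ be the $k$ variables of $\mathrm{Clk}(N,1)$, and let $\theta_0:U_0\to\mathbb F_2$ take the value $1$ exactly once. For each $\xi\in U_0$, add a flag to the feature of $(\xi,0)$ to obtain $G$, and to that of $(\xi,\theta_0(\xi))$ to obtain $H$.

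The graphs have at most $C_0B^{a+3}$ nodes for a constant $C_0$. Given $n$, take the largest power of two $B$ with $C_0B^{a+3}\le n$, and pad with isolated singleton blocks of empty scope. By (2), $B^{c-1}\ge n^{k/2-\varepsilon/2}$ for large $n$.

**Lemma 5.** *$k$-FWL separates $G$ and $H$.*

*Proof.* A pebble pair on $(\xi,b)$ and $(\xi,b')$ has *shift* $b+b'$. Spoiler *holds* a set of $k$ variables if he has pebbled them with odd total shift. By pebbling the flagged nodes, he holds $\mathrm{Clk}(N,1)$.

Suppose he holds $\mathrm{Clk}(\tau+1,p)$. Using the spare pebble, he slides the $k$ pebbles along edges into the (E2) blocks indexed by $(x,p)$ with $x\in v_\tau$. In each block, the two pebbled assignments differ by a satisfying assignment. Adding the $k$ equations, he finds odd total shift on $\mathrm{Tab}(\tau,p)$ or on some $\mathrm{Clk}(\tau,p')$. He slides the pebbles there and holds that set.

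In the same way, (E1) takes him from $\mathrm{Tab}(zb,p)$ to some $\mathrm{Tab}(z,p')$. Eventually he holds the variables of an (E0) equation. Exactly one of the two pebbled tuples then has a common neighbor in that equation's block, and he wins with the spare pebble. ∎

#### There are no shortcuts

Fix $j<c$. For $\alpha\subseteq X\times(\Sigma\times[B])$ and $\beta\subseteq\Sigma^j\times[B]$, define a subset of $X\times[B]$:
$$\partial(\alpha,\beta)=\sum_{(x,e)\in\alpha}\{x\}\times\Gamma(e)+\sum_{(z,p)\in\beta}v_z\times\{p\}.$$
A *swap* at $(z,e)$ adds $v_z\times\{e\}$ to $\alpha$ and $\{z\}\times\Gamma(e)$ to $\beta$. It preserves $\partial(\alpha,\beta)$.

**Lemma 6.** *Let $|\alpha|,|\beta|\le s$ and $g=|\partial(\alpha,\beta)|$. At most $|\alpha||\beta|$ swaps produce a pair of total size at most $C_1g^2$, for a constant $C_1$.*

*Proof.* Let $Z$ be the set of strings currently used by $\beta$, and $E$ the set of indices $e$ currently used by $\alpha$.

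If $|Z|>ag$, then $(v_z)_{z\in Z}$ has a private point $x$, say in $v_z$, whose row in $\partial(\alpha,\beta)$ is empty. This means that
$$\sum_{e:(x,e)\in\alpha}\Gamma(e)=\{p:(z,p)\in\beta\}.$$
Swapping at $(z,e)$ for these $e$ removes $z$ from $Z$ and enlarges neither $Z$ nor $E$. Symmetrically, if $|E|>ag$, a private point of $(\Gamma(e))_{e\in E}$ with an empty column lets us remove an index from $E$.

We thus reach $|Z|,|E|\le ag$. All swaps lie in the original $Z\times E$, and repeated swaps cancel, so at most $|\alpha||\beta|$ are needed.

Suppose $x$ has an empty row and lies in no $v_z$ with $z\in Z$. Then $\sum_{e:(x,e)\in\alpha}\Gamma(e)=0$, so by expansion $x$ does not occur in $\alpha$. Hence $|\alpha|\le(g+kag)ag$. Likewise $|\beta|\le(g+8ag)ag$. ∎

A *$\tau$-certificate* for a form $f$ expresses $f$ as a sum of forms (E1) and (E2), arbitrary forms $\mathrm{Tab}(z,p)$, and forms $\mathrm{Clk}(\tau',p)$ with $\tau'\le\tau$. Its *size* is the number of summands. Every equation has a $0$-certificate of size $1$.

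**Lemma 7.** *There is a constant $C_2$ with the following property. Suppose $f$ has a $\tau$-certificate of size at most $R$, where $10(2R)^{c+1}\le s$ and $\tau+s<N$. Then $f$ has a $(\tau+s)$-certificate of size at most $(|f|+2)^{C_2}$. Moreover, if $f\subseteq U_0$, then $f=0$.*

*Proof.* In the certificate, let $\alpha_j$ index the (E1) summands with parameter $j$, and let $\beta_j$ index the Tab summands in layer $j$. Let $\eta\subseteq X\times[B]$ index the (E2) summands, and let $\gamma$ index the Clk summands. Extend Tab, Clk and $\varphi$ linearly, and identify each layer with $X\times[B]$.

Let $\mathrm{out}(\alpha_j)$ be the sum of the layer-$j$ variables of the forms in $\alpha_j$, with $\alpha_0=\emptyset$. The parts of $f$ in the layers and in the clock are
$$f_{j-1}=\mathrm{out}(\alpha_{j-1})+\partial(\alpha_j,\beta_{j-1})\quad(j\in[c]),$$
$$f_c=\mathrm{out}(\alpha_c)+\eta+\mathrm{Tab}(\beta_c),\qquad f_{\rm clk}=\varphi(\eta)+\mathrm{Clk}(\gamma).\tag{3}$$

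*The table.* The sum of (E1) over $x\in v_z$ is $\mathrm{Tab}(zb,p)+\sum_{p'\in\Gamma(b,p)}\mathrm{Tab}(z,p')$. So a swap of $(\alpha_j,\beta_{j-1})$ at $(z,(b,p))$ preserves $f$, provided we also add $(zb,p)$ to $\beta_j$.

Apply Lemma 6 in this way for $j=1,\dots,c$ in order. Before step $j$ we have $|\alpha_j|\le R$ and, by induction, $|\beta_{j-1}|\le(2R)^j$. So the lemma applies, and afterwards
$$|\alpha_j|+|\beta_{j-1}|\le C_1(|f_{j-1}|+|\alpha_{j-1}|)^2.\tag{4}$$
Later steps do not change these two sets. At the end $|\beta_c|\le(2R)^{c+1}$. Since $c$ is constant, the sizes of all $\alpha_j$, of $\beta_0,\dots,\beta_{c-1}$, and of
$$g:=\eta+\mathrm{Tab}(\beta_c)=f_c+\mathrm{out}(\alpha_c)$$
are bounded by a fixed polynomial in $|f|$.

*The clock.* Define a linear map by
$$D(\sigma,p)=(\sigma+1,p)+\sum_{p'\in\Gamma(\lambda(\sigma),p)}(\sigma,p')\qquad(0\le\sigma<N).$$
Then $\varphi(\mathrm{Tab}(\beta))=\mathrm{Clk}(D\beta)$ for every $\beta\subseteq\Sigma^c\times[B]$. So $\zeta=\gamma+D\beta_c$ satisfies $\mathrm{Clk}(\zeta)=f_{\rm clk}+\varphi(g)$. As $|\zeta|\le R+9|\beta_c|\le s$, expansion of $(y_\sigma)$, applied for each $p$, gives $|\zeta|\le a(|f|+9|g|)$.

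Since $|\beta_c|<s$, some time $\tau'\in(\tau,\tau+s]$ does not occur in $\beta_c$. Split $\beta_c=\beta^-+\beta^+$ into its parts before and after $\tau'$. Then $\gamma'=\gamma+D\beta^-$ uses only times at most $\tau'$, and $D\beta^+$ uses only later times. Hence $\zeta$ is the disjoint union of $\gamma'$ and $D\beta^+$. Lemma 4, applied at each time, gives $|D\beta^+|\ge2|\beta^+|-|\beta^+|$. Therefore $|\gamma'|+|\beta^+|\le|\zeta|$.

Replace $(\eta,\beta_c,\gamma)$ by $(g+\mathrm{Tab}(\beta^+),\beta^+,\gamma')$. This preserves (3), and gives a $(\tau+s)$-certificate whose size is bounded by a fixed polynomial in $|f|$.

*The last claim.* If $f\subseteq U_0$, then every $f_j$ is zero. By (4), all $\alpha_j$ are empty, so $g=0$ and $\mathrm{Clk}(\zeta)=f$. The set $y_N$ is disjoint from all other $y_\sigma$, so expansion forces $\zeta$ to use only the time $N$. Thus $\gamma'$ is empty. If $\beta^+$ were nonempty, its earliest time, which is less than $N$, would occur in $D\beta^+$ by Lemma 4. Hence $\zeta$ is empty and $f=0$. ∎

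Put $q=\lfloor3n^\delta\rfloor$, $W=(k+10)(q+1)$ and $L=(W+2)^{C_2}$. Since $s=n^{\Omega(1)}$, we can choose $0<\delta\le\varepsilon/8$ so that $10(2WL)^{c+1}\le s$ for large $n$.

**Lemma 8.** $G\equiv_{q,B^{c-1}}H$.

*Proof.* Let $Z_\tau$ be the set of forms with a $\tau$-certificate of size at most $L$. For a set of variables $U\supseteq U_0$, call $\theta:U\to\mathbb F_2$ *$\tau$-safe* if it extends $\theta_0$ and vanishes on every member of $Z_\tau$ supported in $U$. By the last claim of Lemma 7, $\theta_0$ is $\tau$-safe whenever $\tau+s<N$.

Suppose $\theta$ is $(\tau+s)$-safe on $U$, where $\tau+s<N$, and let $U'\supseteq U$ have size at most $W$. Let $S$ be the span of the members of $Z_\tau$ supported in $U'$. Each element of $S$ is a sum of at most $W$ of them and has at most $W$ variables. Lemma 7 gives $S\subseteq Z_{\tau+s}$. So $\theta$ vanishes on $S\cap\mathbb F_2^U$, and it extends to a linear functional on $\mathbb F_2^{U'}$ that vanishes on $S$. This extension is $\tau$-safe.

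Duplicator maintains a safe $\theta$ on the union of $U_0$ and the scopes of the pebbles, such that each pebbled assignment in $H$ is its partner in $G$ plus $\theta$. When a pebble is lifted, she restricts $\theta$. For each block separately, she extends $\theta$ to the scope of that block, lowering $\tau$ by $s$, and translates the block by this extension. Every equation lies in $Z_0$, so the translation permutes the block. Together these maps form her bijection. She keeps the extension belonging to the block that Spoiler selects.

A common translation preserves equality and adjacency, and it preserves flags because it extends $\theta_0$. Starting from $\tau=(\lfloor N/s\rfloor-2)s$, she survives $\lfloor N/s\rfloor-2\ge B^{c-1}$ rounds. ∎

**Lemma 9.** *On $G$ or $H$ with at most $q$ marks, 1-WL stabilizes within $6W+2$ rounds.*

*Proof.* Start with the union of $U_0$ and the scopes of the marked nodes. While some equation has exactly one variable outside the current set, add that variable. After $r\le s$ additions, we have $r$ distinct equations on at most $W+r$ variables.

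Suppose $r_1$ of them have type (E1) or (E2). Group these by the row, $(j-1,x)$ or $\pi x$, that contains their eight $\Gamma$-variables. Within a group the indices of $\Gamma$ are distinct, so these equations involve at least $5r_1$ variables. The (E0) equations are pairwise disjoint and involve at least $2(r-r_1)$. Therefore
$$W+r\ge\max(5r_1,2(r-r_1))\ge10r/7,$$
and $r<3W\le s$. So the process stops, at a set $U^*$, after fewer than $3W$ additions.

Partition the nodes by block and by the restriction of their assignment to $U^*$. Every equation has either no variables or at least two variables outside $U^*$, so this partition is equitable. It refines the marked features, and hence refines every 1-WL coloring.

Conversely, 1-WL splits the blocks of the initial variables within one round, and splits the block of each added variable within two further rounds. One more round splits the equation blocks according to their restrictions to $U^*$. At that point it has reached the partition above. ∎

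#### Conclusion of the proof

By Lemma 5, $k$-FWL separates $G$ and $H$. Let $K\le n^\delta$ and $m_0=\lfloor n^{k/2-\varepsilon}\rfloor+2$. By Lemma 9, the number of rounds required by Lemma 2 for $\mathcal L_{m_0}$ is $O(n^{k/2-\varepsilon+2\delta}\log n)$. For large $n$ this is less than $n^{k/2-\varepsilon/2}\le B^{c-1}$. Since $3K\le q$, Lemmas 2 and 8 show that $\Delta$ vanishes on $\mathcal L_{m_0}$. Each of the three cases now follows from Theorem 1. ∎

### A.4 Proof of Theorem 4

If $k$-FWL separates $G$ and $H$, then Theorems 1 and 2 show that $\Delta$ is nonzero on $\mathcal L_m$ for $K=3k$ and some $m=O(n^{k/2}\log n)$. Apply Lemma 2 with $\rho=n\le n^{k/2}$. It gives $G\not\equiv_{9k,r}H$ for some $r=O(n^{k/2}\log^2n)$, which is part 1. Part 2 follows from Lemma 8. ∎
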